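\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Littlewood-Offord problems with few negative coefficients for the critical Curie-Weiss and planar Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For random spins $(\varepsilon_i)_{1\leq i\leq n}$ and $0\leq k\leq n/2$, let $Q_{n,k}$ be the supremum of $P(\sum_i v_i\varepsilon_i\in(x-1,x+1))$ over all real $x$ and all real coefficients with $|v_i|\geq1$, exactly $k$ of which are negative. Chang and Peng found that in the critical Curie-Weiss model, positive coefficients improve the classical order $n^{-1/2}$ to $n^{-3/4}$. We ask how many negative coefficients this improvement tolerates, and whether it occurs on a lattice. For the critical Curie-Weiss model in zero field, we show that $Q_{n,k}\asymp n^{-3/4}+\sqrt{k}/n$. For the critical Ising model in zero field on a square of $n$ sites in $\mathbb{Z}^2$, we show that
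\[Q_{n,k}\asymp n^{-15/16}+\sqrt{k}/n,\]
uniformly in $k$ and in the boundary spins. In this planar model, requiring also $|v_i-v_j|\geq1$ for $i\neq j$ divides the order by exactly $n$. For positive coefficients, the planar analogues of the theorems of Erd\H{o}s and of S\'ark\"ozy and Szemer\'edi thus have the sharp exponents $15/16$ and $31/16$.
\end{abstract}

\section{Introduction}

This paper asks how the Littlewood-Offord bound of a critical spin system depends on the number of negative coefficients. For a real random variable $X$, put $\mathcal{L}(X)=\sup_{x\in\mathbb{R}}P(X\in(x-1,x+1))$. For a random vector $\varepsilon\in\{-1,1\}^n$ and an integer $0\leq k\leq n/2$, define
\begin{equation}\label{eq:Qnk}
Q_{n,k}:=\sup\Big\{\mathcal{L}\Big(\sum_{i=1}^nv_i\varepsilon_i\Big):\ v\in\mathbb{R}^n,\ |v_1|,\ldots,|v_n|\geq1,\ \#\{i:v_i<0\}=k\Big\}.
\end{equation}
Let $Q^*_{n,k}$ be the same supremum under the further condition that $|v_i-v_j|\geq1$ for $i\neq j$. The two quantities studied by Chang and Peng \cite{CP} are $Q_n^+=Q_{n,0}$ and $Q_n=\max_kQ_{n,k}$.

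We treat two models, both without external field. The \emph{critical Curie-Weiss model} is given by
\begin{equation}\label{eq:CW}
P(\varepsilon=\sigma)\propto\exp\Big\{\frac1{2n}\Big(\sum_{i=1}^n\sigma_i\Big)^2\Big\}.
\end{equation}
In the \emph{critical planar Ising model}, $n=L^2$ and the spins are indexed by $\Lambda=\{1,\ldots,L\}^2$. Given a boundary condition $\tau\in\{-1,0,1\}^{\mathbb{Z}^2\setminus\Lambda}$, their law is
\begin{equation}\label{eq:Ising}
P(\varepsilon=\sigma)\propto\exp\Big\{\beta_c\sum_{\{x,y\}}\sigma_x\sigma_y\Big\},\qquad\beta_c=\tfrac12\ln(1+\sqrt2).
\end{equation}
The sum is over the edges of $\mathbb{Z}^2$ that meet $\Lambda$, and $\sigma=\tau$ outside $\Lambda$. The choice $\tau=0$ is the free boundary condition.

For independent uniform signs, the number $k$ plays no role. Erd\H{o}s \cite{Erd}, improving on Littlewood and Offord \cite{LO}, found the exact value of \eqref{eq:Qnk}, which has order $n^{-1/2}$. For distinct coefficients, S\'ark\"ozy and Szemer\'edi \cite{SS} bounded the atoms of the sum by $Cn^{-3/2}$, as Erd\H{o}s and Moser had conjectured. Hal\'asz \cite{Hal} developed a Fourier method for such bounds. Among dependent signs, Rao \cite{Rao} studied Markov chains. Chang and Peng \cite{CP} proved that in the model \eqref{eq:CW}, $Q_n^+$ has order $n^{-3/4}$ while $Q_n$ has order $n^{-1/2}$. Their bound on $Q_n^+$ rests on exchangeability, which a lattice model lacks. Chang \cite{Cha} proved that $Q_n$ has order $n^{-1/2}$ for all Ising models with bounded field and bounded total interaction at each site. We know of no better bound in the literature on $Q_n^+$ for the model \eqref{eq:Ising}. For equal coefficients in that model, Camia, Garban and Newman \cite{CGN} proved Fourier decay for the scaling limit of the magnetization; see \cite{Den} for recent results on the limiting density.

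Our results are as follows. We write $a\asymp b$ if $a/b$ lies between two absolute positive constants.

First, we interpolate between the two critical results of \cite{CP}.

\begin{theorem}\label{thm:CW}
Consider the critical Curie-Weiss model \eqref{eq:CW}, and let
\[a_n=\frac{2}{(3/4)^{1/4}\Gamma(1/4)}\,n^{-3/4},\qquad b_{n,k}=\sqrt{\frac{2k}{\pi n(n-k)}}.\]
As $n\to\infty$, uniformly in $0\leq k\leq n/2$,
\[(1-o(1))\max(a_n,b_{n,k})\leq Q_{n,k}\leq(1+o(1))(a_n+b_{n,k}).\]
In particular, $Q_{n,k}\sim a_n$ if $k/\sqrt n\to0$, and $Q_{n,k}\sim b_{n,k}$ if $k/\sqrt n\to\infty$.
\end{theorem}

Secondly, we answer the same question in the plane. This is the main result.

\begin{theorem}\label{thm:Ising}
Consider the critical planar Ising model \eqref{eq:Ising}. For all $n=L^2$, all $\tau$ and all $0\leq k\leq n/2$,
\[Q_{n,k}\asymp n^{-15/16}+\frac{\sqrt k}{n}.\]
In particular, $Q_n^+\asymp n^{-15/16}$, and this order is attained by $v_1=\cdots=v_n=1$.
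\end{theorem}

Next, we solve the corresponding Erd\H{o}s-Moser problem.

\begin{theorem}\label{thm:sep}
Under the assumptions of Theorem~\ref{thm:Ising},
\[Q^*_{n,k}\asymp n^{-31/16}+\frac{\sqrt k}{n^2}.\]
In particular, by scaling, $P(\sum_iv_i\varepsilon_i=x)\leq Cn^{-31/16}$ for all distinct positive reals $v_1,\ldots,v_n$ and all $x\in\mathbb{R}$.
\end{theorem}

\begin{remark}
So $Q_{n,k}$ has the order of $Q_n^+$ exactly when $k=O(n^{1/2})$ in the model \eqref{eq:CW}, and exactly when $k=O(n^{1/8})$ in the model \eqref{eq:Ising}. Beyond these thresholds the two models give the same order $\sqrt k/n$. We do not determine the leading constant in Theorems~\ref{thm:Ising} and~\ref{thm:sep}, nor in Theorem~\ref{thm:CW} when $k\asymp\sqrt n$.
\end{remark}

In the plane we estimate the characteristic function of $\sum_xv_x\varepsilon_x$. Its modulus at $t$ depends on the angles $\theta_x=tv_x$ modulo $\pi$. Since the coefficients have no upper bound, these angles can have both signs even when $k=0$, and they can be arranged in $\Lambda$ in any way. The key step is Proposition~\ref{prop:key}. Together with Lemma~\ref{lem:fourier}, it says that the characteristic function is small unless the positive angles in the bulk have total mass at most a constant times that of the negative angles, up to an error of order $L^{1/8}$.

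\emph{Organization of the paper}: Section~\ref{sec:lower} gives lower bounds that hold for every law of $\varepsilon$. Section~\ref{sec:CW} proves Theorem~\ref{thm:CW}. Section~\ref{sec:char} studies the characteristic function of the planar model, and Section~\ref{sec:Ising} deduces Theorems~\ref{thm:Ising} and~\ref{thm:sep}. The letters $c$ and $C$ denote absolute positive constants whose values may change.

\section{Lower bounds for arbitrary random signs}\label{sec:lower}

\begin{lemma}\label{lem:pigeon}
\begin{enumerate}[(1)]
\item If $EX^2\leq s^2$ with $s\geq1$, then $\mathcal{L}(X)\geq c/s$.
\item If $s_n\to\infty$ and $X_n/s_n$ converges in law to a variable with a continuous density $g$, then $\mathcal{L}(X_n)\geq(2g(0)-o(1))/s_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Integrating $P(|X-x|<1)$ over $|x|\leq h+1$ gives $\mathcal{L}(X)\geq P(|X|\leq h)/(h+1)$. For (1), take $h=2s$. For (2), take $h=\eta s_n$, and let $n\to\infty$ and then $\eta\to0$.
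\end{proof}

The next bound chooses the negative coefficients at random, as in Maurey's empirical method. Random signs were used to bound $Q_n$ from below in \cite[Theorem~3.1]{Cha}.

\begin{proposition}\label{prop:lower}
For every random vector $\varepsilon\in\{-1,1\}^n$ and $1\leq k\leq n/2$, we have $Q_{n,k}\geq c\sqrt k/n$ and $Q^*_{n,k}\geq c\sqrt k/n^2$.
\end{proposition}
\begin{proof}
Let $w_i=1$ for the first bound and $w_i=i$ for the second. For a set $S$ of $k$ indices, put $v_i=w_i(1-\frac nk1_{i\in S})$. Since $n/k-1\geq1$, this vector is admissible. Let $S$ be uniform and independent of $\varepsilon$. Given $\varepsilon$, the sum $\sum_{i\in S}w_i\varepsilon_i$ has mean $\frac kn\sum_iw_i\varepsilon_i$ and variance at most $\frac kn\sum_iw_i^2$. Hence some fixed $S$ satisfies $E(\sum_iv_i\varepsilon_i)^2\leq\frac nk\sum_iw_i^2$, and Lemma~\ref{lem:pigeon}(1) applies.
\end{proof}

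\section{Littlewood-Offord problems for the critical Curie-Weiss model}\label{sec:CW}

This section proves Theorem~\ref{thm:CW}. By passing to subsequences, we may assume that $k/n$ converges, and that $k$ is either bounded or tends to infinity. Put
\[m=n-k,\qquad A=\sum_{i\leq m}\varepsilon_i,\qquad B=\sum_{i>m}\varepsilon_i,\qquad M=A+B,\]
and
\[\Delta=\frac Am-\frac Mn=\frac1m\Big(\frac knM-B\Big).\]
The variable $M/n^{3/4}$ converges in law to the density $f(w)=f(0)e^{-w^4/12}$, see \cite{EN}. Its moments are bounded, since Stirling's formula gives $P(M=s)\leq Cn^{-3/4}e^{-cs^4/n^3}$. Note that $a_n=2f(0)n^{-3/4}$.

Given $M$, the variable $B$ is a sum of $k$ draws without replacement, with mean $kM/n$ and variance $\frac{km}{n-1}(1-M^2/n^2)$. Hoeffding's inequality for such sums gives
\begin{equation}\label{eq:Delta5}
E|\Delta|^5\leq C(\sqrt k/n)^5.
\end{equation}
Suppose that $k\to\infty$. Since $M/n\to0$ in probability, the central limit theorem for hypergeometric laws shows that $\sqrt{nm/k}\,\Delta$ is asymptotically standard normal. With \eqref{eq:Delta5}, this gives $E|\Delta|\sim b_{n,k}$. If $k$ is bounded, then $E|\Delta|$ and $b_{n,k}$ are both $o(a_n)$.

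\subsection{The lower bound}
If $k\to\infty$, apply Lemma~\ref{lem:pigeon}(2) to $A-\frac mkB=\frac{nm}k\Delta$ with $s_n=\sqrt{nm/k}$. This gives $Q_{n,k}\geq(1-o(1))b_{n,k}$. If $k/n\to0$, apply it to $A-B=(1-2k/n)M+2m\Delta$ with $s_n=n^{3/4}$. This gives $Q_{n,k}\geq(1-o(1))a_n$. Finally, $b_{n,k}=o(a_n)$ for bounded $k$, and $a_n=o(b_{n,k})$ if $\lim k/n>0$. So the lower bound holds in every case.

\subsection{The upper bound}
We may assume that the negative coefficients are the last $k$. Given the last $k$ spins, the first $m$ are exchangeable, and $A$ has the law
\[p(a)\propto\binom m{(m+a)/2}e^{(a+B)^2/(2n)},\qquad a=-m,-m+2,\ldots,m.\]
For exchangeable signs and coefficients at least $1$, the LYM inequality bounds $\mathcal{L}$ by the largest atom of the unweighted sum \cite[Remark~3.1]{CP}. Therefore
\[Q_{n,k}\leq E\max_ap(a)\leq E\sum_a\big(p(a)-p(a+2)\big)^+=E\Big(1-\frac{p(A+2)}{p(A)}\Big)^+.\]
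Let $y=(A+1)/(m+1)=M/n+\Delta+O(1/n)$. Then
\[\frac{p(A+2)}{p(A)}=\frac{1-y}{1+y}\,e^{2(M+1)/n}.\]
If $|y|\leq1/2$, minus the logarithm of this ratio is $2\Delta+\frac23y^3+O(|y|^5+1/n)$. If $|y|>1/2$, then $1\leq32|y|^5$. Using $1-s\leq-\ln s$ and the symmetry of $\Delta$, we obtain
\[Q_{n,k}\leq E|\Delta|+\tfrac23E(y^3)^++CE|y|^5+C/n.\]
By \eqref{eq:Delta5}, $n^{1/4}y$ converges in law to $f$ and has a bounded fifth absolute moment. Also $\int_0^\infty w^3f(w)\,\mathrm{d}w=3f(0)$. So the last three terms add up to $(1+o(1))a_n$, which proves Theorem~\ref{thm:CW}.

\section{Characteristic functions of the critical planar Ising model}\label{sec:char}

From now on $\varepsilon$ has the law \eqref{eq:Ising}. We assume that $L$ is large, since Theorems~\ref{thm:Ising} and~\ref{thm:sep} are trivial for bounded $L$. Distances are taken in the supremum norm.

\subsection{The FK representation}
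Let $\phi$ be the critical FK-Ising measure on the edges of $\mathbb{Z}^2$. For a finite edge set $\mathcal{E}$, let $\phi^\xi_{\mathcal{E}}$ be the measure with boundary condition $\xi$, where $\xi=1$ wires all boundary vertices together. Expectations are written $\phi[\,\cdot\,]$. We use the FKG inequality, the domain Markov property, the comparison of boundary conditions and the Edwards-Sokal coupling; see \cite{Gri}.

A \emph{square} is a set $W=z+\{-s,\ldots,s\}^2$, with centre $z$ and side $r=2s+1$. For odd $a$, let $aW$ be the concentric square of side $ar$. Let $\partial W$ be the set of sites of $W$ with a neighbour outside $W$, and let $\mathcal{E}(W)$ be the set of edges with both ends in $W$. Let $\mathcal{B}(W)$ be the event that no open path joins $W$ to $\partial(3W)$. It is decreasing and depends only on the annulus $\mathcal{A}(W)=\mathcal{E}(3W)\setminus\mathcal{E}(W)$.

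We need three known facts, valid for every square $W$ with centre $z$ and side $r$.
\begin{enumerate}
\item[(F1)] For every $\xi$, $\phi^\xi_{\mathcal{A}(W)}(\mathcal{B}(W))\geq c$. This is the annulus form of the crossing estimates of \cite{DHN}.
\item[(F2)] For every $\xi$ and every event $G$ depending only on $\mathcal{E}(W)$, $\phi^\xi_{\mathcal{E}(3W)}(G)\geq c\,\phi(G)$. See \cite[Theorem~5]{DST}.
\item[(F3)] $\phi(z\leftrightarrow\partial W)\asymp\phi^1_{\mathcal{E}(W)}(z\leftrightarrow\partial W)\asymp r^{-1/8}$. See \cite[Section~5]{DHN}.
\end{enumerate}

Let $H_W$ be the number of components of the configuration restricted to $\mathcal{A}(W)$ that meet both $W$ and $\partial(3W)$. A standard consequence of (F1) is
\begin{equation}\label{eq:H}
\phi(H_W\geq h)\leq(1-c)^h,\qquad h=1,2,\ldots.
\end{equation}
Indeed, condition on the edges outside $\mathcal{A}(W)$. Reveal the components of the sites of $W$ one at a time, with their adjacent closed edges, until $h$ crossing components have been found. The revealed open edges affect the unrevealed ones only by connecting boundary vertices of the annulus. So the unrevealed edges are dominated by $\phi^1_{\mathcal{A}(W)}$ conditioned on all revealed edges being closed. By FKG and (F1), they contain another crossing with probability at most $1-c$.

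\subsection{An upper bound for the characteristic function}
A square is \emph{triadic} if its side $r$ is in $\{1,3,9,\ldots\}$ and its centre is in $r\mathbb{Z}^2$. The triadic squares of side $r$ partition $\mathbb{Z}^2$, and each lies in one of side $3r$, its \emph{parent}. Let $\mathcal{D}_r$ be the set of triadic squares $W$ of side $r$ with $81W\subset\Lambda$.

For real $a$, write $\|a\|=\operatorname{dist}(a,\pi\mathbb{Z})$. For $\theta\in\mathbb{R}^\Lambda$ and $K\subset\Lambda$, write $\theta(K)=\sum_{x\in K}\theta_x$. For $W\in\mathcal{D}_r$, let $\mathcal{C}_W$ be the set of open clusters that meet $W$ and avoid $\partial(9W)$. It depends only on $\mathcal{E}(9W)$. Define
\[S_W=\sum_{K\in\mathcal{C}_W}\|\theta(K)\|^2,\qquad N(\theta)=\max_r\Big(\sum_{W\in\mathcal{D}_r}\phi[1\wedge S_W]\Big)^{1/2}.\]
The function $N$ is continuous, even and $\pi$-periodic in each coordinate. Since $1\wedge\sqrt{S_W}$ is subadditive in $\theta$, Minkowski's inequality gives
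\begin{equation}\label{eq:subadd}
N(\theta+\theta')\leq N(\theta)+N(\theta').
\end{equation}
Each site is isolated with probability at least $c$. Taking $r=1$, we get
\begin{equation}\label{eq:l2}
\sum_{x\in\Lambda'}\|\theta_x\|^2\leq CN(\theta)^2,\qquad\text{where }\Lambda'=\{x:\operatorname{dist}(x,\Lambda^c)>40\}.
\end{equation}
Isolated sites are also the source of the bound in \cite{Cha}. The use of larger clusters in the next lemma follows \cite[Section~3]{CGN}.

\begin{lemma}\label{lem:fourier}
For every $\tau$ and every $\theta\in\mathbb{R}^\Lambda$, we have $|E\exp(i\sum_x\theta_x\varepsilon_x)|\leq e^{-cN(\theta)^2}$.
\end{lemma}
\begin{proof}
Take $r$ attaining the maximum in $N(\theta)$. Choose a family of squares $W\in\mathcal{D}_r$ such that the sets $81W$ are disjoint and $\sum_W\phi[1\wedge S_W]\geq81^{-2}N(\theta)^2$. Condition on all spins outside the interiors $81W\setminus\partial(81W)$. These interiors are then independent.

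Fix one $W$. In the Edwards-Sokal coupling on $81W$, the edges have the law $\psi=\phi^1_{\mathcal{E}(81W)}(\,\cdot\mid G)$. Here $G$ is the decreasing event that no open path joins two boundary sites with opposite spins. By FKG and (F1), $\psi(\mathcal{B}(27W))\geq c$. Fix a configuration on $\mathcal{A}(27W)$ that belongs to $\mathcal{B}(27W)$. It determines whether $G$ occurs, so the remaining edges have a law $\phi^\xi_{\mathcal{E}(27W)}$. Now (F2), applied to $9W$, yields $\psi[1\wedge S_W]\geq c\,\phi[1\wedge S_W]$.

Given the edges, the clusters in $\mathcal{C}_W$ carry independent uniform signs. Since $|\cos a|\leq e^{-\|a\|^2/2}$, the conditional characteristic function of this interior has modulus at most
\[\psi[e^{-S_W/2}]\leq1-\tfrac13\psi[1\wedge S_W]\leq\exp\{-c\,\phi[1\wedge S_W]\}.\]
Multiplying over the family proves the lemma.
\end{proof}

\subsection{Comparison of the positive and negative angles}
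Let $\rho(x)=\operatorname{dist}(x,\Lambda^c)/L$, and write $\theta_x^\pm=\max(\pm\theta_x,0)$.

\begin{proposition}\label{prop:key}
For every $\theta\in[-\pi/2,\pi/2]^\Lambda$,
\[\sum_{x\in\Lambda}\rho(x)\theta_x^+\leq C\sum_{x\in\Lambda}\rho(x)\theta_x^-+CL^{1/8}\big(1+N(\theta)^2\big).\]
\end{proposition}

We restrict $\theta$ to the sites that have a long open connection, and cut this set into pieces of positive mass at most $1$. On such a piece, a positive sum of angles is not changed by reduction modulo $\pi$. Each piece is then separated from its surroundings at a bounded cost in probability, so that it contributes to $N(\theta)$.

Fix $\theta$ and write $N=N(\theta)$. Let $\widehat\Lambda=\{-2L,\ldots,2L\}^2$. For a configuration $\omega$ with law $\phi$, define
\[\mathcal{I}=\{x\in\Lambda:x\leftrightarrow\partial\widehat\Lambda\},\qquad\mu^\pm(U)=\sum_{x\in U\cap\mathcal{I}}\theta_x^\pm.\]
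By (F3),
\begin{equation}\label{eq:arm}
\phi(x\in\mathcal{I})\asymp L^{-1/8}\qquad\text{for all }x\in\Lambda.
\end{equation}
For $W\in\mathcal{D}_r$, put
\[Y_W=\big(\mu^+(W)-\mu^-(9W)\big)^+\,1_{\{\mu^+(9W)\leq1\}}.\]

\begin{lemma}\label{lem:local}
There is an absolute constant $\alpha>0$ such that, for every $r$,
\[\sum_{W\in\mathcal{D}_r}\phi[Y_W^2]\leq C(r/L)^{2\alpha}(1+N^2).\]
\end{lemma}
\begin{proof}
Fix $W\in\mathcal{D}_r$. We construct a second configuration $\omega'$, equal to $\omega$ outside $\mathcal{A}(3W)$. Given these outside edges, $\omega$ has a law $\phi^\xi_{\mathcal{A}(3W)}$ on the annulus. Let $\omega'$ have this law conditioned on $\mathcal{B}(3W)$. By FKG and Strassen's theorem, we can couple them so that $\omega'\leq\omega$. By (F1), the law of $\omega'$ has density at most $C$ with respect to $\phi$.

Let $\mathcal{U}$ be the set of clusters of $\omega'$ that meet $W\cap\mathcal{I}$, where $\mathcal{I}$ is still defined by $\omega$. Since $\omega'\in\mathcal{B}(3W)$ and $\omega'\leq\omega$, each $K\in\mathcal{U}$ belongs to $\mathcal{C}_W(\omega')$ and is contained in $9W\cap\mathcal{I}$. Since $\omega'=\omega$ on $\mathcal{E}(3W)$, each $K\in\mathcal{U}$ reaches $\partial(3W)$. Hence $|\mathcal{U}|\leq H_W(\omega')$.

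Suppose that $\mu^+(9W)\leq1$. Then each $K\in\mathcal{U}$ has $\theta(K)\leq1<\pi/2$, and so $\theta(K)\leq\|\theta(K)\|$. The clusters in $\mathcal{U}$ cover $W\cap\mathcal{I}$. Therefore
\begin{equation}\label{eq:cut}
\mu^+(W)-\mu^-(9W)\leq\sum_{K\in\mathcal{U}}\theta(K)\leq\sum_{K\in\mathcal{U}}\|\theta(K)\|\leq\sqrt{H_W(\omega')S_W(\omega')}.
\end{equation}

Let $F$ be the event that an open path joins $9W$ to $\partial\widehat\Lambda$. It depends only on the edges outside $\mathcal{E}(9W)$, where $\omega$ and $\omega'$ agree. Apply (F1) in the disjoint annuli $\mathcal{A}(3^jW)$, $j\geq2$, that lie in $\widehat\Lambda$. This shows that, for some absolute $\alpha>0$, the probability of $F$ given any configuration on $\mathcal{E}(9W)$ is at most $C(r/L)^{3\alpha}$.

We have $Y_W\leq1_F$. So \eqref{eq:cut} bounds $Y_W(\omega)^2$ by the value of $1_F\cdot(1\wedge H_WS_W)$ at $\omega'$. Both $H_W$ and $S_W$ depend only on $\mathcal{E}(9W)$. Using the density bound for $\omega'$ and \eqref{eq:H}, we get, for every integer $h\geq1$,
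\[\phi[Y_W^2]\leq C(r/L)^{3\alpha}\phi[1\wedge H_WS_W]\leq C(r/L)^{3\alpha}\big(h\,\phi[1\wedge S_W]+(1-c)^h\big).\]
There are at most $(L/r)^2$ squares in $\mathcal{D}_r$. Choose $h\asymp\ln(L/r)$ such that $(1-c)^h\leq(r/L)^2$, and sum over $W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $\Sigma^\pm=\sum_{x\in\mathcal{I}}\rho(x)\theta_x^\pm$. We use a Whitney decomposition that depends on $\omega$. Call a triadic square $W$ \emph{light} if $81W\subset\Lambda$ and $\mu^+(81W)\leq1$. Let $\mathcal{W}$ be the set of maximal light squares. They are disjoint. For $W\in\mathcal{W}$, let $\rho_W$ be the value of $\rho$ at the centre. Then $\rho_W/2\leq\rho\leq2\rho_W$ on $9W$.

\emph{Step 1: uncovered sites.} If $x\in\Lambda$ lies in no square of $\mathcal{W}$, then $\{x\}$ is not light. The sites within distance $80$ of $\Lambda^c$ have total $\rho$-weight at most $C$. For any other uncovered $x$, the square $81\{x\}$ lies in $\Lambda'$ and contains a site $y$ with $\theta_y>81^{-2}$. By \eqref{eq:l2}, there are at most $CN^2$ such $x$. Also, $\mu^+(W)\leq\mu^-(9W)+Y_W$ for every light $W$. Hence
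\begin{equation}\label{eq:step1}
\Sigma^+\leq C(1+N^2)+2\sum_{W\in\mathcal{W}}\rho_W\,\mu^-(9W)+2\sum_{W\in\mathcal{W}}\rho_WY_W.
\end{equation}

\emph{Step 2: bounded overlap.} Let $W,W'\in\mathcal{W}$ have sides $r$ and $r'\leq r/9$, and suppose that $9W$ meets $9W'$. Let $V$ be the parent of $W'$. Then $81V$ has side at most $27r$ and meets $9W$, so $81V\subset81W$. Thus $V$ is light, contrary to the maximality of $W'$. It follows that each site lies in at most $2\cdot81$ of the sets $9W$ with $W\in\mathcal{W}$. Hence
\begin{equation}\label{eq:step2}
\sum_{W\in\mathcal{W}}\rho_W\,\mu^-(9W)\leq C\Sigma^-.
\end{equation}

\emph{Step 3: the squares of a given side.} We claim that, for every $r$,
\begin{equation}\label{eq:step3}
\sum_{W\in\mathcal{W}\cap\mathcal{D}_r}\rho_W\leq C(1+\Sigma^+).
\end{equation}
At most $CL/r$ of these squares have $\rho_W\leq500r/L$, and they contribute at most $C$. For any other $W$, we have $245W\subset\Lambda$ and $\rho\geq\rho_W/2$ on $245W$. Its parent $V$ satisfies $81V\subset245W$ and is not light, so $\mu^+(245W)>1$. Thus $\rho_W\leq2\sum_{x\in245W\cap\mathcal{I}}\rho(x)\theta_x^+$. For fixed $r$, each site lies in at most $245^2$ of the sets $245W$. This proves \eqref{eq:step3}.

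\emph{Step 4: summation over the sides.} For $\eta>0$ and $W\in\mathcal{D}_r$, we have
\[Y_W\leq\eta(r/L)^\alpha+\eta^{-1}(L/r)^\alpha Y_W^2.\]
The sides $r$ are powers of $3$ below $L$, so $\sum_r(r/L)^\alpha\leq C$. Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} gives
\[\Sigma^+\leq C(1+N^2)+C\Sigma^-+C\eta(1+\Sigma^+)+\frac C\eta\sum_r(L/r)^\alpha\sum_{W\in\mathcal{D}_r}Y_W^2.\]
Fix $\eta$ so that $C\eta\leq1/2$, and move the term $C\eta\Sigma^+$ to the left. Taking expectations and using Lemma~\ref{lem:local}, we obtain
\[\phi[\Sigma^+]\leq C\phi[\Sigma^-]+C(1+N^2).\]
The proposition now follows from \eqref{eq:arm}.
\end{proof}

\section{Littlewood-Offord problems for the critical planar Ising model}\label{sec:Ising}

This section proves Theorems~\ref{thm:Ising} and~\ref{thm:sep} together. Put
\[R=L^{1/8}+\sqrt k=n^{1/16}+\sqrt k.\]
We have to show that $Q_{n,k}\asymp R/n$ and $Q^*_{n,k}\asymp R/n^2$.

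\subsection{The lower bounds}
For distinct $x,y\in\Lambda$, let $s$ be the least of $|x-y|$, $\operatorname{dist}(x,\Lambda^c)$ and $\operatorname{dist}(y,\Lambda^c)$. If $s\geq3$, condition on the spins outside the interiors of the squares of radius $\lfloor s/3\rfloor$ centred at $x$ and $y$. Then $\varepsilon_x$ and $\varepsilon_y$ are independent. By monotonicity in the boundary spins and (F3), their means are at most $Cs^{-1/8}$ in absolute value. So $|E\varepsilon_x\varepsilon_y|\leq Cs^{-1/4}$, and this is trivial for $s<3$. Summing gives
\[\sum_{x,y\in\Lambda}|E\varepsilon_x\varepsilon_y|\leq CL^{15/4}=Cn^{15/8}.\]
Number the sites, and apply Lemma~\ref{lem:pigeon}(1) with $v_i=\pm1$ and with $v_i=\pm i$, using $k$ minus signs. We get $Q_{n,k}\geq cn^{-15/16}$ and $Q^*_{n,k}\geq cn^{-31/16}$. Together with Proposition~\ref{prop:lower}, this proves both lower bounds.

\subsection{Reductions for the upper bounds}
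Fix $v\in\mathbb{R}^\Lambda$ with $|v_x|\geq1$ and exactly $k$ negative entries, and let $X=\sum_xv_x\varepsilon_x$. The set $\Lambda_0=\{x:\rho(x)\geq1/4\}$ lies in $\Lambda'$ and has at least $n/5$ sites. If most of them have negative coefficients, then $k\geq n/10$, and we replace $v$ by $-v$. So we may assume that $v$ has at most $10k$ negative entries, and at least $n/10$ positive entries in $\Lambda_0$.

Suppose first that the numbers $|v_x|$ meet more than $C_0\ln n$ of the intervals $[2^j,2^{j+1})$, where $C_0$ is a large constant. Then we can select $\ell\geq\frac13C_0\ln n$ sites at which the successive values of $|v_x|$ have ratios at least $4$. The $2^\ell$ signed sums of these values are at mutual distance at least $2$. So, given the other spins, at most one assignment of the selected spins puts $X$ in a given open interval of length $2$. Each spin, given all the others, takes either value with probability at most $1-c$. Hence $\mathcal{L}(X)\leq(1-c)^\ell\leq n^{-2}$, and both upper bounds hold.

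We may therefore assume that at most $C_0\ln n$ such intervals are met. Sort the positive coefficients in $\Lambda_0$. One of these intervals contains at least $cn/\ln n$ entries from the middle third of the list. Let $\lambda\geq1$ be the largest of those entries, and put
\begin{gather*}
G_-=\{x\in\Lambda_0:1\leq v_x\leq\lambda\},\qquad G_+=\{x\in\Lambda_0:v_x\geq\lambda\},\\
G_0=\{x\in\Lambda_0:\lambda/2\leq v_x\leq\lambda\}.
\end{gather*}
Then
\begin{equation}\label{eq:G}
|G_-|\geq cn,\qquad|G_+|\geq cn,\qquad|G_0|\geq cn/\ln n.
\end{equation}

\subsection{Level sets near the origin}
Following the method of Hal\'asz \cite{Hal}, we estimate the Lebesgue measure of the level sets
\[T_u=\{t\in\mathbb{R}:N(tv)\leq u\},\qquad u\geq1.\]
They are closed and symmetric and contain $0$. By \eqref{eq:subadd}, $T_u-T_u\subset T_{2u}$.

\begin{lemma}\label{lem:level}
For every $u\geq1$, we have $|T_u\cap[0,1/\lambda]|\leq Cu^3R/(\lambda n)$.
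\end{lemma}
\begin{proof}
Let $\delta$ be the largest point of $T_u\cap[0,1/\lambda]$. We may assume that $\delta>0$. Put
\[D=\{x\in\Lambda':\delta v_x>1\},\qquad m=|D|.\]
We prove the two estimates
\begin{equation}\label{eq:two}
\delta\leq\frac{Cu^2R\sqrt{1+m}}{\lambda n},\qquad|T_u\cap[0,\delta]|\leq\frac{Cu\delta}{\sqrt{1+m}}.
\end{equation}
They imply the lemma, since $m$ cancels.

For the first estimate, let $\theta_x\in[-\pi/2,\pi/2]$ be congruent to $\delta v_x$ modulo $\pi$. Then $N(\theta)\leq u$, and $\theta_x=\delta v_x$ whenever $0\leq\delta v_x\leq1$. So at most $10k+m$ sites of $\Lambda'$ have $\theta_x<0$. The sites outside $\Lambda'$ have total $\rho$-weight at most $C$. By \eqref{eq:l2} and the Cauchy-Schwarz inequality,
\[\sum_{x\in\Lambda}\rho(x)\theta_x^-\leq C+Cu\sqrt{k+m}.\]
Proposition~\ref{prop:key} now gives
\begin{equation}\label{eq:plus}
\sum_{x\in\Lambda_0}\theta_x^+\leq Cu^2(R+\sqrt m).
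\end{equation}
If $m\leq|G_+|/2$, the sites of $G_+\setminus D$ contribute at least $c\delta\lambda n$ to the left side, by \eqref{eq:G}. This gives the first estimate in \eqref{eq:two}. If $m>|G_+|/2$, then $R\leq C\sqrt n\leq C\sqrt m$. Since $\delta\lambda\leq1$, the sites of $G_0$ contribute at least $c\delta\lambda n/\ln n$ to \eqref{eq:plus}. Hence $\delta\lambda n\leq Cu^2\sqrt m\ln n$. As $\ln n\leq CR$, the first estimate follows again.

The second estimate is trivial for $m=0$, so let $m\geq1$. By \eqref{eq:l2}, for each $t\in T_u$ at least $m/2$ sites $x\in D$ satisfy $\|tv_x\|\leq Cu/\sqrt m$. For a fixed $x\in D$, the set of $t\in[0,\delta]$ with this property has measure at most $Cu\delta/\sqrt m$, because $\delta v_x>1$. Summing over $x\in D$ and dividing by $m/2$ gives the second estimate.
\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:Ising} and~\ref{thm:sep}}
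Esseen's inequality \cite{Ess} states that $\mathcal{L}(X)\leq C\int_{-1}^1|Ee^{itX}|\,\mathrm{d}t$ for every real random variable $X$. With Lemma~\ref{lem:fourier}, it gives
\begin{equation}\label{eq:esseen}
\mathcal{L}(X)\leq C\sum_{u=1}^\infty e^{-c(u-1)^2}\,|T_u\cap[-1,1]|.
\end{equation}
Divide $[-1,1]$ into $\lceil20\lambda\rceil$ intervals of equal length. Let $J_u$ be the union of those that meet $T_u$. If one of these intervals $I$ contains $t_0\in T_u$, then
\[(T_u\cap I)-t_0\subset T_{2u}\cap[-1/\lambda,1/\lambda].\]
By Lemma~\ref{lem:level}, $|T_u\cap I|\leq Cu^3(R/n)|I|$. Hence
\begin{equation}\label{eq:global}
|T_u\cap[-1,1]|\leq Cu^3\,\frac Rn\,|J_u|.
\end{equation}
Since $|J_u|\leq2$, \eqref{eq:esseen} and \eqref{eq:global} give $\mathcal{L}(X)\leq CR/n$. This completes the proof of Theorem~\ref{thm:Ising}.

Now assume also that $|v_x-v_y|\geq1$ for $x\neq y$. Each $t\in J_u$ is within $1/(10\lambda)$ of some $t_0\in T_u$, so $\|tv_x\|\leq\|t_0v_x\|+1/10$ for $x\in G_-$. If $u\leq c_0\sqrt n$ for a small constant $c_0$, then \eqref{eq:l2} and \eqref{eq:G} give
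\[\sum_{x\in G_-}\|tv_x\|^2\leq Cu^2+\frac{|G_-|}{50}\leq\frac{|G_-|}4.\]
Since $\cos2a\geq1-2\|a\|^2$, we have $|\sum_{x\in G_-}e^{2itv_x}|\geq|G_-|/2$ on $J_u$. On the other hand, the separation of the coefficients gives
\[\int_{\mathbb{R}}e^{-t^2}\Big|\sum_{x\in G_-}e^{2itv_x}\Big|^2\,\mathrm{d}t=\sqrt\pi\sum_{x,y\in G_-}e^{-(v_x-v_y)^2}\leq C|G_-|.\]
So $|J_u|\leq C/n$ for $u\leq c_0\sqrt n$, and therefore $|J_u|\leq Cu^2/n$ for all $u\geq1$. Inserting this in \eqref{eq:global} and \eqref{eq:esseen} gives $\mathcal{L}(X)\leq CR/n^2$. This completes the proof of Theorem~\ref{thm:sep}.

\end{document}
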